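\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eu}{\operatorname{eu}}

\title{A Nearly Linear Lower Bound on the\\ Worst-Case Sample Complexity of Sobolev Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sobolev Training fits a model to the gradients of a target as well as to its values. A sample in $d$ dimensions then carries $d+1$ numbers, which suggests that a model with $N$ parameters could be identified from about $N/(d+1)$ samples. Czarnecki et al.\ measure sample complexity by $K_{sob}$, the number of samples that identify a member of a family wherever the samples are placed. We determine the best possible value of $K_{sob}$ up to logarithmic factors. Every continuous, injectively parametrised family of real $\mathcal C^1$ functions with $N\ge d+2$ parameters has
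$K_{sob}=\Omega\big((N-d)/(\log^2 d+\log N)\big)$,
and some families have $K_{sob}\le N-d$. The logarithms can be dropped when $d=2^t+1$ or $2^t+2$. They cannot be dropped entirely when $d$ is a power of two. For several outputs or higher derivatives, with $n$ numbers per sample, we find the leading constant: as $d\to\infty$, if $k\ge2$ is a power of two and $\log k=o(d)$, the best family identified by any $k$ samples has $(1+o(1))(d+k(n-d))$ parameters. The main tool is a Borsuk--Ulam theorem for multiple zeros, proved with Morava $E$-theory. Our lower bounds concern worst-case points and do not apply to random ones.
\end{abstract}

\section{Introduction}

When the target of learning is a simulator or another network, its derivatives are often as easy to obtain as its values. Czarnecki et al.~\cite{cz} proposed training on both, and supported the proposal with a notion of sample complexity. For a family $\F$ of functions, $K_{sob}(\F)$ is the least $k$ such that values and gradients at any $k$ distinct points determine a member of $\F$, and $K_{reg}(\F)$ is the same number for values alone. They observed that $K_{sob}\le K_{reg}$, gave examples with strict inequality, and suggested heuristically that the saving could reach a factor of $d+1$ in dimension $d$.

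This factor is attained by affine functions, which need one sample, and by polynomials in one variable. In this paper we ask whether any large family in many variables can come near it. We allow the family to be nonlinear and to be designed for this purpose alone.

The question is related to several lines of work. At generic points the factor $d+1$ is real: by the Alexander--Hirschowitz theorem~\cite{ah}, multivariate polynomials attain it outside a known list of exceptions. Gradient samples at random points are studied in~\cite{as,flms}. At arbitrary points there are topological obstructions, starting with the Mairhuber--Curtis theorem for values~\cite{mai,cur}. Morozov~\cite{mor} and Shashkin~\cite{sha} extended it to vector-valued data. Morozov's theorem shows that for even $d$ and $k\ge2$ a linear family with $K_{sob}\le k$ has dimension at most $k(d+1)-1$. Stronger obstructions come from characteristic classes over configuration spaces, which have been developed for $k$-regular maps~\cite{ch,chi,blz,bcclz} and for the multiplicity of maps~\cite{kar,bk}. Their strength depends heavily on the binary digits of $d$. For two samples, the relevant Stiefel--Whitney class is $(1+t)^{d+1}$ on $\R P^{d-1}$, which is trivial whenever $d+1$ is a power of two. For two-point problems of this kind, Astey~\cite{ast} and Davis~\cite{dav} went further by using Euler classes in Brown--Peterson theory. Our main proof extends their idea to many points by means of Drinfeld's level structures~\cite{dri,str}. We know of no published bound that rules out a saving proportional to $d$.

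We make three contributions.
(\textbf{1}): We prove that every $N$-parameter family, in the sense of Section~2, needs $\Omega((N-d)/(\log^2d+\log N))$ samples, which is optimal up to the logarithms.
(\textbf{2}): We remove the logarithms in infinitely many dimensions, and show that a logarithm is necessary in infinitely many others.
(\textbf{3}): For several outputs or higher derivatives, we show that asymptotically $d$ numbers are lost from each sample after the first, when the number of samples is a power of two and subexponential in $d$.

\section{Sobolev sample complexity}

Let $\mathcal X\subseteq\R^d$ and $\Omega\subseteq\R^N$ be nonempty open sets. An \emph{$N$-parameter family} is a collection $\F=\{f_\omega:\omega\in\Omega\}$ of real $\mathcal C^1$ functions on $\mathcal X$ such that different parameters give different functions and the sample
\[
Jf_\omega(x)=\big(f_\omega(x),\nabla f_\omega(x)\big)\in\R^{d+1}
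\]
is continuous in $(\omega,x)$. Following~\cite{cz}, $K_{sob}(\F)$ is the least $k$ such that two members with equal samples at $k$ distinct points must coincide. It is infinite if there is no such $k$.

Lower bounds on $K_{sob}$ pass to larger classes. They therefore apply to any network with $\mathcal C^1$ activations whose weights determine its function injectively on some $N$-dimensional ball. ReLU networks need no such argument, since two different ones can agree on an open set.

The natural baseline for $K_{sob}$ is $N$, one value per parameter. The number $K_{reg}$ cannot serve, because it is infinite whenever $d,N\ge2$.\footnote{On a ball, consider $g_\theta=f_{\omega_0+\theta}-f_{\omega_0-\theta}$ for $\theta$ on a small circle. If some $g_\theta$ changes sign, it has infinitely many zeros. Otherwise the antipodal closed sets $\{\theta:g_\theta\ge0\}$ and $\{\theta:g_\theta\le0\}$ cover the circle, so they meet, and some $g_\theta$ vanishes on the ball.} We study the size of the best family,
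\[
P(d,k)=\max\{N:\text{some $N$-parameter family in $d$ variables has }K_{sob}\le k\}.
\]
This is nondecreasing in $k$. Counting equations gives $P(d,k)\le k(d+1)$, and affine functions give $P(d,1)=d+1$.

More generally, we may take $\mathcal C^s$ functions with $c$ outputs, where $c,s\ge1$, and let $Jf$ list all derivatives of order at most $s$. A sample then has $n=c\binom{d+s}{s}$ entries, and we write $P_{c,s}(d,k)$ for the corresponding maximum.

\section{Theory}

We now state the results. Their proofs are in the Supplementary Materials (SM). Logarithms are to base two, and $r=\lfloor\log d\rfloor+1$ is the number of binary digits of $d$. Split these digits into maximal runs of equal digits, of lengths $a_1,a_2,\dots$, and put
\[
\Lambda(d)=\sum_i \frac{a_i(a_i+1)}2 .
\]
Then $\Lambda(d)\le r(r+1)/2$ for every $d$, and $\Lambda(d)\le3r$ for all $d$ outside a set of density zero (SM, Lemma~\ref{lem:digits}).

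\begin{thm}\label{thm:main}
Let $d\ge1$, $k\ge2$, $h=\lceil\log k\rceil$ and $\ell=\min\{\Lambda(d),rh\}$. Then
\[
P(d,k)\le d+8k(2\ell+h).
\]
Consequently, every $N$-parameter family with $N\ge d+2$ satisfies
\[
K_{sob}(\F)\ge\frac{N-d}{8\,(2\Lambda(d)+\lceil\log N\rceil)}.
\]
\end{thm}

The first sample can thus account for $d+1$ parameters, but later samples account on average for only $O(\log^2d+\log k)$ each. For almost all $d$ this improves to $O(\log d+\log k)$. In the other direction, one parameter per sample is always available, so Theorem~\ref{thm:main} is optimal up to its logarithms.

\begin{prop}\label{prop:lower}
For all $d,c,s\ge1$ and $k\ge2$ we have $P_{c,s}(d,k)\ge d+1+k(n-d)$. In particular, $P(d,k)\ge d+1+k$.
\end{prop}

Theorem~\ref{thm:main} says nothing once $\log k$ is comparable to $d$. The next bound remains useful for arbitrarily large $k$, and is sharp up to a constant when $d-1$ has a bounded number of ones in its binary expansion. Let $\alpha(k)$ denote the number of ones in the binary expansion of $k$.

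\begin{thm}\label{thm:sparse}
Let $\beta=\alpha(\lfloor(d-1)/2\rfloor)$. For all $d,k\ge1$,
\[
P(d,k)\le 2^{\beta+1}k+\alpha(k)(d-1).
\]
In particular, if $d=2^t+1$ or $d=2^t+2$ with $t\ge1$, then $\limsup_{k\to\infty}P(d,k)/k\le4$, and every $N$-parameter family has $K_{sob}\ge(N-d+1)/8$.
\end{thm}

One might expect a bound $d+O(k)$ to hold uniformly over all dimensions. This is false.

\begin{prop}\label{prop:two}
If $d\ge2$ is a power of two, then $d+2\log d\le P(d,2)\le d+32\log d+48$.
\end{prop}

Finally, for richer samples the logarithms become a lower-order term.

\begin{thm}\label{thm:higher}
Let $d,c,s\ge1$, $n=c\binom{d+s}{s}$ and $k=2^h\ge2$. Then
\[
1\le P_{c,s}(d,k)-\big(d+k(n-d)\big)\le k\,(4r\log n+2h+2).
\]
If $c\ge2$ or $s\ge2$, then $P_{c,s}(d,k)=(1+o(1))(d+k(n-d))$ as $d\to\infty$ with $h=o(d)$.
\end{thm}

The intuition behind these bounds is a count of unknowns. An adversary who wants two models to agree at a further point must solve $n$ more equations, but also gains the $d$ coordinates of that point. The difficulty is to show that the equations have real solutions, at distinct points, for every family.

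We place the points at the leaves of a binary tree, which gives the equations the symmetry group $(\mathbb Z/2)^{h+1}$. The associated count is a product of $h$ binomial coefficients. A parity argument needs this product to be odd, and this leads to Theorem~\ref{thm:sparse}. For Theorems~\ref{thm:main} and~\ref{thm:higher} we show that an even count also suffices, at a price of $O(k)$ parameters for each factor of two. By Kummer's theorem, there are few such factors.

\section{Examples}

We illustrate the bounds in three settings.

\subsection{One and two variables}
Theorem~\ref{thm:sparse} and polynomials of degree less than $2k$ give $P(1,k)=2k$. In the plane, consider the real parts of complex polynomials $p$ of degree at most $k$. They form a space of dimension $2k+1$. The critical points of a nonconstant member are the roots of $p'$, so there are at most $k-1$ of them, and $K_{sob}\le k$. Hence
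\[
2k+1\le P(2,k)\le2k+\alpha(k).
\]
A planar sample has three entries, but its best asymptotic worth is two parameters. The characteristic class behind this planar upper bound goes back to Cohen and Handel~\cite{ch}.

\subsection{Image inputs}
The Atari inputs in~\cite{cz} have dimension $d=84\cdot84\cdot4=28224$. Take a scalar output and $k=2^{17}$ samples. Lemma~\ref{lem:zeros} of the SM applies with $j=14086$, $e=64$ and $\ell=9$. Indeed $j=11011100000110_2$, and adding $2^6,\dots,2^{22}$ to it separately produces $3+2+1+2+1=9$ carries in total. We obtain $P(d,k)\le28173+128k$, where counting equations allows $28225k$.

\subsection{Two outputs}
With two outputs and the full Jacobian, a sample has $2d+2$ entries. In the range of Theorem~\ref{thm:higher}, the best family has $(1+o(1))(k+1)d$ parameters. For large $k$ this is about half of the number of entries observed.

\section{Discussion and Conclusion}

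We have determined, up to logarithmic factors, how small the sample complexity $K_{sob}$ of~\cite{cz} can be for a family of a given size. When $N$ is at least $d^2$ and subexponential in $d$, no family achieves a saving proportional to $d$. An explanation of such a saving must therefore use an assumption about the training points, such as randomness. In particular, our results do not conflict with the experiments of~\cite{cz}.

Two gaps remain. For general $d$ and $k$, we do not know where $(P(d,k)-d)/k$ lies between a constant and $O(\log^2d+\log k)$. We also do not know the limiting behaviour of $P(d,k)/k$ for any fixed $d\ge3$. When $d+1$ is a power of two, our theorems do not improve on $d+1$ in that limit.

\newpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs}

Let $B$ be the open unit ball of $\R^d$. Call a continuous map $\Psi:S^{N-1}\times B\to\R^n$ \emph{odd} if $\Psi(-\theta,x)=-\Psi(\theta,x)$. Let $\Z(d,n,k)$ be the largest $N$ for which there is an odd $\Psi$ such that every $\Psi(\theta,\cdot)$ has fewer than $k$ zeros. The Borsuk--Ulam theorem, applied at $k$ fixed points, gives $\Z(d,n,k)\le kn$.

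Given an $N$-parameter family with $K_{sob}\le k$, choose $\omega_0\in\Omega$, $x_0\in\mathcal X$ and a small $\delta>0$. The map
\[
\Psi(\theta,x)=Jf_{\omega_0+\delta\theta}(x_0+\delta x)-Jf_{\omega_0-\delta\theta}(x_0+\delta x)
\]
is odd. The two functions compared are different, so $\Psi(\theta,\cdot)$ has fewer than $k$ zeros. Therefore
\begin{equation}\label{eq:red}
P_{c,s}(d,k)\le\Z(d,n,k)\le kn .
\end{equation}

Write $\nu(a)$ for the exponent of $2$ in $a$. Kummer's theorem states that $\nu\binom{a+b}{a}$ is the number of carries in the binary addition of $a$ and $b$. Theorems~\ref{thm:main} and~\ref{thm:higher} rest on the following lemma.

\begin{lem}[Multiple zeros]\label{lem:zeros}
Let $k=2^h$ with $h\ge1$, and let $j,\ell\ge0$ and $e\ge1$ be integers such that
\[
2(j+\ell+h)\le d,\qquad n\le2(j+e-\ell),\qquad \sum_{i=0}^{h-1}\nu\binom{j+2^ie}{j}\le\ell .
\]
Then $\Z(d,n,k)\le2(j+ke)+1$.
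\end{lem}

We first turn the existence of an equivariant map into an ideal membership (Lemma~\ref{lem:bu}). We then move that membership to an explicit ring (Lemma~\ref{lem:normal}), where one coefficient refutes it.

\subsection{A Borsuk--Ulam lemma}

Put $H=h+1$ and $G=\{\pm1\}^H\subset T=(S^1)^H$. We write the character group $\widehat G$ additively. Let $\kappa$ be an algebraic closure of $\mathbb F_2$ and $W$ its Witt ring, a complete discrete valuation ring with uniformiser $2$. We use two published results.

\paragraph{Morava $E$-theory \cite{gh}.} There is an $E_\infty$ ring spectrum $E$ with $\pi_*E=E_0[u^{\pm1}]$, where $|u|=2$ and $E_0=W[[u_1,\dots,u_{H-1}]]$. Its formal group law $F$ is the universal deformation of a law of height $H$ over $\kappa$.

As in any even periodic theory, complex vector bundles have multiplicative Thom classes and Euler classes $\eu$ in degree zero, and $\eu(L\otimes L')=\eu(L)+_F\eu(L')$ for line bundles. Also $E^*(BT)=E^*[[t_1,\dots,t_H]]$, where $t_i=\eu(L_i)$ and $L_1,\dots,L_H$ are the coordinate characters of $T$.

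\paragraph{Drinfeld's ring \cite[Proposition 4.3]{dri}.} There are a finite flat local $E_0$-algebra $(D,\mm)$ with residue field $\kappa$ and a homomorphism $\phi:\widehat G\to(\mm,+_F)$ with the following properties. The ring $D$ is regular, the image of a basis of $\widehat G$ generates $\mm$, and $z+_Fz$ is a unit multiple of $\prod_{\chi\in\widehat G}(z-\phi(\chi))$ in $D[[z]]$.

In particular, $D$ is a complete local domain of dimension $H$ in which $2\ne0$. Write $a\sim b$ if $a$ is a unit multiple of $b$. Comparing coefficients of $z$ gives
\begin{equation}\label{eq:two}
2\sim\prod_{\chi\ne0}\phi(\chi),
\end{equation}
so $\phi$ is injective. For a complex representation $U=\chi_1\oplus\dots\oplus\chi_a$ of $G$, put $\phi(U)=\prod_i\phi(\chi_i)$, and let $S(U)$ be its unit sphere.

\begin{lem}\label{lem:bu}
Let $U_0,\dots,U_h,U$ be complex representations of $G$ such that the ideal $I=(\phi(U_0),\dots,\phi(U_h))$ of $D$ has radical $\mm$. If there is a $G$-map $S(U_0)\times\dots\times S(U_h)\to S(U)$, then $\phi(U)\in I$.
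\end{lem}

\begin{proof}
Extend all the representations to $T$, one character at a time. Define an $E_0$-algebra map $\psi:E^0(BT)\to D$ by $t_i\mapsto\phi(L_i|_G)$. Since $\phi$ is a homomorphism, $\psi(\eu(V))=\phi(V|_G)$ for every complex representation $V$ of $T$.

The map $\psi$ is a surjection of regular local rings, so its kernel is generated by a regular sequence. The elements $\phi(U_i)$ form a system of parameters of $D$, hence a regular sequence. Thus $\psi^{-1}(I)$ is generated by a regular sequence $g_1,\dots,g_a$.

Let $R=E^{BT_+}$, an $E_\infty$ ring with $\pi_0R=E^0(BT)$ and no odd homotopy. For $g\in\pi_0R$, let $R/g$ be the cofibre of multiplication by $g$. All smash products below are over $R$. By the long exact sequences, $Q=R/g_1\wedge\dots\wedge R/g_a$ has $\pi_0Q=D/I$.

We recall from \cite[Chapter V]{ekmm} why $Q$ has a product. The module $R/g_i\wedge R/g_i$ is obtained from $R/g_i\cup_RR/g_i$ by attaching one $2$-cell. Since $g_i$ is a nonzero element of a domain, $\pi_1(R/g_i)=0$, so the fold map to $R/g_i$ extends over this cell. Together these extensions give an $R$-module map $Q\wedge Q\to Q$ taking $1\wedge1$ to $1$. We do not need it to be associative.

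Now consider the $T$-space
\[
Y=T\times_G\prod_iS(U_i)\;\cong\;T/G\times\prod_iS(U_i)\;=\;\prod_{i=1}^HS(L_i^{\otimes2})\times\prod_{i=0}^hS(U_i).
\]
For a $T$-space $Z$, let $R(Z)=E^{(ET\times_TZ)_+}$. The given $G$-map induces a $T$-map $Y\to S(U)$, so $\eu(U)$ vanishes in $\pi_0R(Y)$. The Thom isomorphism and the Gysin cofibre sequence give $R(Z\times S(V))\simeq R(Z)\wedge R/\eu(V)$ for each complex representation $V$. By induction there is an equivalence of $R$-modules, preserving $1$,
\[
R(Y)\simeq R/f_1\wedge\dots\wedge R/f_{2H},
\]
where the $f_i$ are the classes $\eu(L_i^{\otimes2})$ and $\eu(U_i)$.

Each $f_i$ lies in $\psi^{-1}(I)$, because $L_i^{\otimes2}$ is trivial on $G$ and $\phi(U_i)\in I$. So the unit $R\to Q$ extends over each $R/f_i$. Smashing these extensions and applying the product of $Q$ repeatedly gives an $R$-module map $R(Y)\to Q$ that takes $1$ to $1$. Hence $\eu(U)$ vanishes in $\pi_0Q=D/I$.
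\end{proof}

\subsection{A normal form}

Write $G=\{\pm1\}\times A$ with $A=\{\pm1\}^h$, and call the coordinate characters $\sigma,\tau_1,\dots,\tau_h$. Let $\widehat A_i$ be the subgroup generated by $\tau_1,\dots,\tau_i$, with $\widehat A_0=0$. Define
\[
\widetilde X_i=\prod_{\chi\in\widehat A_i}\phi(\sigma+\chi)\quad(0\le i\le h),\qquad
\widetilde V_i=\prod_{\chi\in\widehat A_{i-1}}\phi(\tau_i+\chi)\quad(1\le i\le h).
\]
We compare these elements of $D$ with the following integer polynomials in variables $y,v_1,\dots,v_h$:
\begin{equation}\label{eq:rec}
X_0=y,\qquad X_i=X_{i-1}(X_{i-1}-v_i),\qquad \Phi=X_h\,v_1\cdots v_h .
\end{equation}
With $\deg y=1$ and $\deg v_i=2^{i-1}$, the polynomial $X_i$ is homogeneous of degree $2^i$, and $\Phi$ is homogeneous of degree $2k-1$.

\begin{lem}\label{lem:normal}
The ideal $(\widetilde X_0,\widetilde V_1,\dots,\widetilde V_h)$ has radical $\mm$. There is a faithfully flat $W$-algebra map
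\[
\iota:D'=W[[y,v_1,\dots,v_h]]/(2-\Phi)\longrightarrow D
\]
with $\iota(X_i)\sim\widetilde X_i$ and $\iota(v_i)\sim\widetilde V_i$ for all $i$.
\end{lem}

\begin{proof}
Let $\mathfrak p$ be a prime containing the ideal. The set $\{\chi:\phi(\chi)\in\mathfrak p\}$ is a subgroup of $\widehat G$. It contains $\sigma$ and meets each coset $\tau_i+\widehat A_{i-1}$, so it is all of $\widehat G$. Thus $\mathfrak p=\mm$.

Fix $i\ge1$ and put $g(z)=\prod_{\chi\in\widehat A_{i-1}}(z+_F\phi(\chi))$. The series $g(z)-\widetilde V_i$ reduces to $z^{2^{i-1}}$ modulo $\mm$. It vanishes at the $2^{i-1}$ distinct points $\phi(\tau_i+\chi)$, $\chi\in\widehat A_{i-1}$. Since $D$ is a domain, Weierstrass preparation shows that it is a unit multiple of $\prod_\chi(z-\phi(\tau_i+\chi))$. Substitute $z=\phi(\sigma)$, and use $a-b\sim a-_Fb$ for $a,b\in\mm$. This gives $\widetilde X_{i-1}-\widetilde V_i\sim\prod_\chi\phi(\sigma+\tau_i+\chi)$, so there are units $\mu_i$ with
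\[
\widetilde X_i=\mu_i\,\widetilde X_{i-1}(\widetilde X_{i-1}-\widetilde V_i).
\]

We next absorb these units. Given a unit $\lambda_0$, set $\lambda_i=\lambda_{i-1}^2/\mu_i$, and define $\iota$ on the power series ring by $y\mapsto\lambda_0\widetilde X_0$ and $v_i\mapsto\lambda_{i-1}\widetilde V_i$. By induction, $\iota(X_i)=\lambda_i\widetilde X_i$.

Every nonzero character occurs exactly once in the product $\widetilde X_h\widetilde V_1\cdots\widetilde V_h$, so $\iota(\Phi)\sim2$ by~\eqref{eq:two}. Multiplying $\lambda_0$ by a unit $\lambda$ multiplies $\iota(\Phi)$ by $\lambda^{2k-1}$. As $2k-1$ is odd and $\kappa$ is algebraically closed, Hensel's lemma shows that every unit of $D$ is a $(2k-1)$-th power. We can therefore choose $\lambda_0$ so that $\iota(\Phi)=2$ exactly, and then $\iota$ descends to $D'$.

The element $\Phi$ lies in the square of the maximal ideal of the power series ring, and $2$ does not. Hence $D'$ is a regular local ring of dimension $h+1$. The ring $D$ is Cohen--Macaulay of the same dimension, and the closed fibre of $\iota$ has dimension zero by the first paragraph. A local map with these properties is flat \cite[Theorem 23.1]{mat}, and so faithfully flat.
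\end{proof}

\subsection{Multiple zeros}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
Put $m=j+\ell+h$, $p=j+e-\ell$ and $q=j+ke+1$. By hypothesis we may regard $\C^m$ as a real subspace of $\R^d$, and $\R^n$ as a real subspace of $\C^p$. Suppose that the conclusion fails. After restricting to a subsphere, we have an odd map $\Psi:S(\C^q)\times B\to\C^p$ such that every $\Psi(\theta,\cdot)$ has fewer than $k$ zeros.

\emph{Step 1: an equivariant map.} The group $A$ acts by translation on the space $\C^A$ of functions of $\epsilon=(\epsilon_1,\dots,\epsilon_h)\in A$. Let $\Gamma_i\subset\C^A$ be spanned by the characters in $\tau_i+\widehat A_{i-1}$. It consists of the functions that depend only on $\epsilon_1,\dots,\epsilon_i$ and are odd in $\epsilon_i$. Set
\[
U_0=\sigma^{\oplus q},\qquad U_i=\Gamma_i^{\oplus m}\quad(1\le i\le h),\qquad
U=(\sigma\otimes\C^A)^{\oplus p}\oplus\bigoplus_{i=1}^h\Gamma_i^{\oplus(h-i)} .
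\]
A point $b_i\in S(U_i)$ is a function $A\to\C^m$, normalised so that $|b_i|^2$ has mean $1$. Given $b_1,\dots,b_h$, define the $k$ points
\[
x_\epsilon=k^{-1/2}\sum_{i=1}^h3^{-i}\,b_i(\epsilon),\qquad\epsilon\in A .
\]
They lie in $B$ because $|b_i(\epsilon)|\le\sqrt k$.

To keep the points distinct we add equations, in the spirit of the constraint method of~\cite{bfz}. The function $|b_i|^2-1$ has mean zero and depends only on $\epsilon_1,\dots,\epsilon_{i-1}$, so it belongs to $\Gamma_1\oplus\dots\oplus\Gamma_{i-1}$. We therefore have a $G$-map $\prod_{i=0}^hS(U_i)\to U$,
\[
(\theta,b_1,\dots,b_h)\longmapsto\Big(\big(\Psi(\theta,x_\epsilon)\big)_{\epsilon\in A},\ |b_1|^2-1,\ \dots,\ |b_h|^2-1\Big).
\]
At a zero of this map, every $b_i(\epsilon)$ would be a unit vector. If $\epsilon$ and $\epsilon'$ first differ in position $i$, we would have
\[
\sqrt k\,|x_\epsilon-x_{\epsilon'}|\ge2\cdot3^{-i}-2\sum_{i'>i}3^{-i'}>0 ,
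\]
so $\Psi(\theta,\cdot)$ would have $k$ distinct zeros. Hence the map has no zero, and normalising it gives a $G$-map to $S(U)$.

\emph{Step 2: an ideal membership.} We have $\phi(U_0)=\widetilde X_0^{\,q}$ and $\phi(U_i)=\widetilde V_i^{\,m}$. By Lemma~\ref{lem:normal} these generate an ideal with radical $\mm$, so Lemma~\ref{lem:bu} gives
\[
\widetilde X_h^{\,p}\prod_i\widetilde V_i^{\,h-i}\in(\widetilde X_0^{\,q},\widetilde V_1^{\,m},\dots,\widetilde V_h^{\,m})\subset D .
\]
Let $\Theta=X_h^p\prod_iv_i^{h-i}$. By faithful flatness, $\Theta$ lies in the ideal $(y^q,v_1^m,\dots,v_h^m)$ of $D'$. Equivalently, $\Theta=(2-\Phi)\gamma$ for some element $\gamma$ of the graded ring
\[
C=W[y,v_1,\dots,v_h]/(y^q,v_1^m,\dots,v_h^m).
\]

\emph{Step 3: divisibility.} The ring $C$ is a free $W$-module on its nonzero monomials, and $\Phi$ is nilpotent in it. In $C[1/2]$ we therefore have
\[
\gamma=\sum_{a\ge0}2^{-a-1}\Phi^a\Theta .
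\]
The summands are homogeneous of different degrees, so each of them lies in $C$. Taking $a=\ell$ gives
\begin{equation}\label{eq:div}
\Phi^\ell\Theta=X_h^{\,j+e}\prod_{i=1}^hv_i^{\,\ell+h-i}\in2^{\ell+1}C .
\end{equation}

By~\eqref{eq:rec}, the coefficient of $v_h^j$ in $X_h^{j+e}$ is $\pm\binom{j+e}{j}X_{h-1}^{j+2e}$. Repeating this for $v_{h-1},\dots,v_1$, we find that in~\eqref{eq:div} the monomial
\[
y^{\,j+ke}\prod_{i=1}^hv_i^{\,j+\ell+h-i}=y^{\,q-1}\prod_{i=1}^hv_i^{\,m-i}
\]
has coefficient $\pm\prod_{i=0}^{h-1}\binom{j+2^ie}{j}$. This monomial is nonzero in $C$, and by hypothesis its coefficient is not divisible by $2^{\ell+1}$. This contradicts~\eqref{eq:div}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m=\lfloor d/2\rfloor$ and $j=m-\ell-h$. If $j<0$, then $d+1\le2(\ell+h)$, and the bound on $P$ follows from~\eqref{eq:red}.

Suppose $j\ge0$, and let $e$ be the least power of two greater than $2\ell+h$. Then $e\le2(2\ell+h)$ and $2(j+e-\ell)\ge2(m+1)\ge d+1$. So the first two conditions of Lemma~\ref{lem:zeros} hold with $n=d+1$.

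By Kummer's theorem, $\nu\binom{j+2^ie}{j}$ is the number of consecutive ones in the binary expansion of $\lfloor j/e\rfloor$, counted upwards from position $i$. The sum over $i<h$ is therefore at most $rh$. It is also at most the number of substrings of that expansion that consist only of ones.

Note that $\Lambda(d)$ counts the constant substrings of the expansion of $d$. The expansion of $a=\lfloor m/e\rfloor$ is a prefix, possibly empty, of that of $d$. Since $m-j<e$, the number $\lfloor j/e\rfloor$ is $a$ or $a-1$. Passing from $a$ to $a-1$ replaces a final block $10\cdots0$ by $01\cdots1$. In both cases, each all-ones substring occupies the positions of a constant substring of $a$. The sum is thus at most $\Lambda(d)$, and the third condition holds.

Applying Lemma~\ref{lem:zeros} with $2^h<2k$ points gives
\[
P(d,k)\le P(d,2^h)\le2j+1+2^{h+1}e\le d+8k(2\ell+h).
\]
For the second claim, $N\ge d+2$ forces $K_{sob}\ge2$ by~\eqref{eq:red}. If $K_{sob}>N$ there is nothing to prove. Otherwise apply the first claim with $k=K_{sob}\le N$.
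\end{proof}

\begin{lem}\label{lem:digits}
The proportion of $r$-digit integers $d$ with $\Lambda(d)>3r$ is $O(1/r)$.
\end{lem}

\begin{proof}
For a uniform $r$-digit integer, the $r-1$ indicators that adjacent digits agree are independent fair bits. We have $\Lambda=r+Y$, where $Y$ counts the intervals on which all these bits equal one. Then $\mathbb EY\le r\sum_{a\ge1}2^{-a}=r$. Disjoint intervals are independent, and an interval of length $a$ is the union of at most $a^4$ ordered pairs of overlapping intervals. Hence $\operatorname{Var}Y\le r\sum_aa^42^{-a}=O(r)$, and Chebyshev's inequality applies.
\end{proof}

\subsection{Dimensions with few binary ones}

Here ordinary Stiefel--Whitney classes suffice. We use the manifolds of iterated pairs of Hung~\cite{hung}, as in~\cite{kar}. For a closed manifold $M$ and a real vector bundle $\eta$ on it, define the \emph{doubles}
\[
M'=(S^{d-1}\times M\times M)/\{\pm1\},\qquad\eta'=(S^{d-1}\times\eta\times\eta)/\{\pm1\},
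\]
where $-1$ acts antipodally on the sphere and swaps the other two factors. Call $\operatorname{rank}\eta-\dim M$ the \emph{excess} of $\eta$. Call $\eta$ \emph{essential} if $\langle w_{\dim M}(\eta),[M]\rangle=1$.

\begin{lem}\label{lem:double}
If $\eta$ is essential with excess $\rho$, and $\binom{\rho}{d-1}$ is odd, then $\eta'$ is essential with excess $2\rho-(d-1)$.
\end{lem}

\begin{proof}
Let $a=\dim M$, so that $\dim M'=2a+d-1$. By general position, $\eta\cong\zeta\oplus\R^\rho$ with $\zeta$ of rank $a$. Let $t$ be the first Stiefel--Whitney class of the line bundle pulled back from the tautological bundle on $\R P^{d-1}$. The double of a trivial line is the sum of this line bundle and a trivial one, so $w(\eta')=w(\zeta')(1+t)^\rho$.

Since $\zeta'$ has rank $2a$ and $t^d=0$, the component of top degree is $\binom{\rho}{d-1}w_{2a}(\zeta')\,t^{d-1}$. The class $t^{d-1}$ is dual to a fibre $M\times M$, on which $\zeta'$ restricts to $\zeta\times\zeta$. Hence this component evaluates to $\binom{\rho}{d-1}\langle w_a(\eta),[M]\rangle^2=1$.
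\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Let $M_0$ be a point and $M_{i+1}=M_i'$. Each point of $M_i$ determines a subset of $B$ with $2^i$ elements. For $M_0$ it is $\{0\}$, and a unit vector $v$ together with subsets $Y_1,Y_2$ determines $\frac12(v+Y_1)\cup\frac12(-v+Y_2)$. Let $\xi_i$ be the bundle whose fibre consists of the $\R^{d+1}$-valued functions on this subset. Then $\xi_{i+1}=\xi_i'$.

We construct essential bundles $\eta_i\supseteq\xi_i$ on $M_i$ with excess $d-1+2^{b_i}$. Start with $\eta_0=\xi_0$ and $b_0=1$. Given $\eta_i$, let $b\ge b_i$ be the first position at which $d-1$ has binary digit $0$. Add trivial summands to raise the excess to $d-1+2^b$, and take the double. By Kummer's theorem and Lemma~\ref{lem:double}, the result $\eta_{i+1}$ is essential, with $b_{i+1}=b+1$. The number $d-1$ has $\beta$ ones in positions $1$ and higher, and each is skipped at most once. So $b_i\le i+1+\beta$.

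Write $k$ as a sum of $\alpha(k)$ powers $2^i$. Take the product $M$ of the corresponding manifolds $M_i$, with their subsets rescaled into disjoint balls inside $B$. The external sum $\eta$ of the bundles $\eta_i$ is essential, with excess $\rho\le2^{\beta+1}k+\alpha(k)(d-1)$.

Let $L$ be the tautological line bundle on $\R P^{N-1}$. Restricting an odd map $\Psi$ to these $k$-element subsets gives a section of a subbundle of $L\otimes\eta$ over $\R P^{N-1}\times M$. The top Stiefel--Whitney class of $L\otimes\eta$ has the K\"unneth component $w_1(L)^\rho\times w_{\dim M}(\eta)$, which is nonzero when $N>\rho$. The section then vanishes somewhere, so some $\Psi(\theta,\cdot)$ has $k$ zeros. Thus $\Z(d,d+1,k)\le\rho$, and~\eqref{eq:red} gives the bound.

For $d=2^t+1$ or $2^t+2$ we have $\beta=1$, and $\alpha(k)=o(k)$ gives the limit. Rounding $k$ up to a power of two gives $P(d,k)\le8k+d-1$, which is the last claim.
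\end{proof}

\subsection{Constructions and richer samples}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We count dimensions and then shrink the domain, a device used for $k$-regular maps in~\cite{bjjm}. Let $N=d+1+k(n-d)$, and let $\mathcal P$ be the space of polynomial maps $\R^d\to\R^c$ of degree at most $k(s+1)$.

The samples of a member of $\mathcal P$ at any $k$ distinct points can be prescribed freely. To set the sample at $x_i$ while leaving the others zero, multiply a suitable map of degree at most $s$ by $\prod_{i'\ne i}\lambda_{i'}^{s+1}$, where $\lambda_{i'}$ is an affine function vanishing at $x_{i'}$ but not at $x_i$.

Consider the triples consisting of $\varphi\in\mathcal P^N$, $\theta\in S^{N-1}$ and a tuple of distinct points $(x_1,\dots,x_k)$ such that $\sum_a\theta_a\varphi_a$ has zero sample at every $x_i$. For fixed $\theta$ and fixed points, these are $kn$ independent linear conditions on $\varphi$. The triples therefore form a semialgebraic set of dimension
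\[
\dim\mathcal P^N+(N-1)+kd-kn=\dim\mathcal P^N+d .
\]
Choose $\varphi$ whose fibre has dimension at most $d$, and let $Y\subset(\R^d)^k$ be the set of tuples that occur in that fibre. Then $\dim Y\le d$.

The frontier $\overline Y\setminus Y$ of a nonempty semialgebraic set has smaller dimension than the set \cite[Proposition 2.8.13]{bcr}. Since $k\ge2$, the set $Y$ misses the $d$-dimensional diagonal. So some diagonal point $(x_0,\dots,x_0)$ lies outside $\overline Y$. On a small ball about $x_0$, no combination $f_\omega=\sum_a\omega_a\varphi_a$ with $\omega\ne0$ has zero samples at $k$ distinct points. By linearity, $\{f_\omega:\omega\in\R^N\}$ is an $N$-parameter family on this ball with $K_{sob}\le k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
The upper bound is Theorem~\ref{thm:main} with $h=1$ and $\ell\le r=\log d+1$.

For the lower bound we use the symmetric matrices of Adams, Lax and Phillips~\cite{alp}. Write $d/2=2^{4a+b}$ with $0\le b\le3$. By the Hurwitz--Radon theorem, there is a linear space of real $d/2\times d/2$ matrices, all of them multiples of orthogonal matrices, of dimension $8a+2^b\ge2\log d-2$. For $M$ in this space and $\lambda\in\R$, put
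\[
\Sigma=\begin{pmatrix}\lambda I&M\\M^\top&-\lambda I\end{pmatrix}.
\]
Then $\Sigma^2=(\lambda^2+\|M\|_{\rm op}^2)I$, so $\Sigma$ is invertible unless it is zero.

The sums of an affine function and a form $x^\top\Sigma x$ make up a linear space of dimension at least $d+2\log d$. A member with $\Sigma\ne0$ has exactly one critical point, and a nonzero affine function has no zero sample. Hence $K_{sob}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound, set $m=\lfloor d/2\rfloor$, $p=\lceil n/2\rceil$, $\ell=r\lfloor\log n\rfloor$ and $j=m-\ell-h$. If $j<0$, then $d<2(\ell+h)$, and~\eqref{eq:red} suffices.

Otherwise put $e=p+\ell-j\ge1$. The first two conditions of Lemma~\ref{lem:zeros} hold. Adding $2^ie$ to $j$ produces as many carries as adding $e$ to $\lfloor j/2^i\rfloor$. There are none for $i\ge r$, and at most $\lfloor\log(j+e)\rfloor$ for each $i<r$. Since $n\ge d+1$, we have $j+e=p+\ell\le p+m\le n$, so the third condition holds too. We conclude that
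\[
P_{c,s}(d,k)\le2j+1+2ke\le d+k(n-d+2+4\ell+2h).
\]
If $c\ge2$ or $s\ge2$, then $n\ge2d$. The error term $4r\log n+2h+2$ is then $o(n-d)$ as $d\to\infty$ with $h=o(d)$.
\end{proof}

\end{document}
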